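# Sharp Stochastic Optimization for Global Contrastive Learning: The Exact Rate of SogCLR and a Faster Method with the Same Batch

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the global contrastive objective can be optimized with a fixed batch size $B$ and one stored scalar per image. For $n$ images and $T$ iterations, Yuan et al. bounded the squared gradient norm of SogCLR by $O(\frac1{\sqrt{BT}}+\frac{\sqrt n}{B\sqrt T}+\epsilon^2)$, where $\epsilon$ measures the disagreement between augmentations. We show that the worst-case error of the same algorithm, tuned over the same range of step sizes, is of order
$$\frac1{\sqrt{BT}}+\Big(\frac n{B^2T}\Big)^{2/3}+\frac n{BT}+\epsilon^3,$$
with matching upper and lower bounds. We then beat this rate with the same batch size, memory and number of encoder evaluations. For any even $k<B$, our method reaches accuracy $\delta$, up to an error floor, in $O(\delta^{-4}+n\delta^{-1-3/k})$ iterations. The known bounds are $O(n\delta^{-4})$ for SogCLR and $O(n\delta^{-3})$ with variance reduction. The floor drops to $\epsilon^4e^{-\Theta(B)}$, which matches a lower bound on the squared bias of any bounded reweighting of the pairs in a batch.

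## 1 Introduction

The global contrastive objective compares each positive pair with every negative pair in the data set. Its gradient contains one normalizer per anchor, and each normalizer is an average over all the data. SimCLR [2] estimates the normalizers from the current batch, so it needs a large batch. SogCLR, due to Yuan et al. [1], keeps a moving average for each image instead. The main theorem of [1] (Theorem 2 there) gives, after tuning and for $T>n$,
$$\mathbb E\|\nabla F(\mathbf w_{t'})\|^2\le O\Big(\frac1{\sqrt{BT}}+\frac{\sqrt n}{B\sqrt T}+\epsilon^2\Big).\tag{1}$$

The first term is the usual error of stochastic gradient descent. The second multiplies the iteration complexity by $n/B$, and the third is a floor that never vanishes. These two terms have motivated variance reduction [4, 5], Markov chain sampling [6] and learned normalizers [7]. We determine their true size and then reduce both. Our contributions are as follows.

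- We improve both terms for SogCLR itself, under the assumptions of [1] (Theorem 1). The coefficient of $1/\sqrt T$ no longer depends on $n$, and the floor is $\epsilon^3$.
- We prove a matching lower bound for every tuning of SogCLR in the step-size range of [1] (Theorem 2).
- We propose SogCLR-$k$, which corrects the stored normalizer using similarities already computed in the batch. It lowers the $n$-dependent complexity to $n\delta^{-1-3/k}$ and the floor to $\epsilon^4$. Both are further multiplied by a factor exponentially small in $B$ (Theorem 3).
- We show that this floor is optimal for reweighting estimators, both in the power of $\epsilon$ and in the order of the exponent (Theorem 4).

**Table 1.** Iterations needed for $\mathbb E\|\nabla F\|^2\le O(\delta^2+\text{floor})$ at a fixed batch size. V1 and V2 are the two objectives in (2), and $\mathcal P$ is the set of augmentations.

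| Method | Iterations | Floor for V1 |
|---|---|---|
| SogCLR, analysis of [1] | $n\delta^{-4}$ | $\epsilon^2$ |
| MSVR [4, 5] | $n\delta^{-3}$ | targets V2 |
| EMC² [6], one state per view | $\mathrm{poly}(n\lvert\mathcal P\rvert)\,\delta^{-4}$ | $0$ |
| SogCLR, Theorems 1 and 2 (tight) | $\delta^{-4}+n\delta^{-3}$ | $\epsilon^3$ |
| SogCLR-$k$, Theorem 3 | $\delta^{-4}+n\delta^{-1-3/k}$ | $\epsilon^4e^{-\Theta(B)}$ |
| SogCLR-$k$, one state per view (Section 4) | $\delta^{-4}+n\lvert\mathcal P\rvert\delta^{-1-3/k}$ | $0$ |

As in [1], our constants may be exponential in the inverse temperature. The paper is theoretical and reports no experiments.

## 2 Related Work

**Coupled compositional optimization.** SogCLR is closely related to SOX [3], whose complexity is $O(n\delta^{-4})$. This is still the bound given for moving averages with a nonlinear outer gradient in the recent study [5], which removes $n$ when the outer gradient is linear. Under average smoothness, the MSVR estimator [4, 5] gives $O(n\delta^{-3}+\delta^{-4})$, or $O(n\delta^{-3})$ if each stochastic gradient is evaluated at two iterates. Theorem 1 shows that the plain moving average already attains the first bound for the contrastive objective. Theorem 3 improves on the second whenever $\delta\gg1/n$.

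**Other methods for the global contrastive loss.** EMC² [6] keeps one Markov chain per anchor and has no floor. The coefficient of $1/\sqrt T$ in its bound is polynomial in the numbers of anchors and negatives. NeuCLIP [7] converges for a surrogate objective in which a network predicts the normalizers. SCENT [8] is analyzed for convex problems.

**Debiasing with growing batches.** Multilevel Monte Carlo [9, 10] and extrapolation [11] give bounds that do not involve $n$, and with variance reduction they go below $\delta^{-4}$. Their largest inner batches grow polynomially in $1/\delta$. We study bounded batches and do not claim a smaller total sample count than these methods. Lin, Liu and Lin [12] showed that sampled softmax estimators must be biased. Theorem 4 is a quantitative statement of this kind that also allows stored normalizers.

**Techniques we borrow.** The descent and momentum recursions follow [1]. Noise of size $s$ inside a smooth function causes a bias of only $s^2$; this is used for mini-batches in [11] and for constant-step stochastic approximation in [13]. Our correction is the stochastic Neumann iteration for a reciprocal [14, 15], and normalized momentum steps come from [16]. Theorem 4 uses the link between bias and polynomial approximation [17] and a three-circles argument in the spirit of [18].

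## 3 Optimizing the Global Contrastive Objective

**Notations.** Let $\mathbf x_1,\dots,\mathbf x_n$ be the images. Augmentations $\mathcal A,\mathcal A'$ are drawn independently and uniformly from a finite set $\mathcal P$. We call $\mathbf z=\mathcal A(\mathbf x_i)$ a *view* of $\mathbf x_i$, and $\mathcal S_i$ is the set of views of all other images. The encoder $E$ has parameters $\mathbf w\in\mathbb R^d$. For a temperature $\tau>0$ and an offset $\varepsilon_0\in[0,1]$, put
$$s(\mathbf w;\mathbf z,\mathbf z')=E(\mathbf z)^\top E(\mathbf z'),\qquad K(\mathbf w;\mathbf z,\mathbf z')=\varepsilon_0+e^{s(\mathbf w;\mathbf z,\mathbf z')/\tau}.$$
For a view $\mathbf z$ of $\mathbf x_i$, put
$$g(\mathbf w;\mathbf z)=\mathbb E_{\mathbf z'\sim\mathcal S_i}K(\mathbf w;\mathbf z,\mathbf z'),\qquad g_i(\mathbf w)=\mathbb E_{\mathcal A}\,g(\mathbf w;\mathcal A(\mathbf x_i)).$$

### 3.1 The Objectives and the Assumptions

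Let $F_1(\mathbf w)=-\mathbb E_{i,\mathcal A,\mathcal A'}\,s(\mathbf w;\mathcal A(\mathbf x_i),\mathcal A'(\mathbf x_i))$. Up to additive constants, the V1 and V2 objectives of [1] are
$$F=F_1+\frac\tau n\sum_{i}\mathbb E_{\mathcal A}\ln g(\cdot\,;\mathcal A(\mathbf x_i)),\qquad F_{v2}=F_1+\frac\tau n\sum_i\ln g_i.\tag{2}$$
We use the assumptions of [1], with its gradient and variance bounds merged into second-moment bounds.

**Assumption 1.** $\|E(\mathbf z)\|\le1$ for all views, and $F_1$ and all $g(\cdot\,;\mathbf z)$ are $L$-smooth. For all $\mathbf w$,
$$\mathbb E_{i,\mathcal A,\mathcal A'}\|\nabla s(\mathbf w;\mathcal A(\mathbf x_i),\mathcal A'(\mathbf x_i))\|^2\le G^2,$$
and $\mathbb E_{\mathbf z'\sim\mathcal S_i}\|\nabla K(\mathbf w;\mathbf z,\mathbf z')\|^2\le G^2$ for every $i$ and every view $\mathbf z$ of $\mathbf x_i$.

**Assumption 2.** For all $\mathbf w$ and $i$,
$$\mathbb E_{\mathcal A,\mathcal A'}\mathbb E_{\mathbf z\sim\mathcal S_i}|s(\mathbf w;\mathcal A(\mathbf x_i),\mathbf z)-s(\mathbf w;\mathcal A'(\mathbf x_i),\mathbf z)|^2\le\epsilon^2.$$

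Assumption 2 always holds with $\epsilon=2$, so we take $\epsilon\le2$. Define
$$a=\varepsilon_0+e^{-1/\tau},\qquad b=2(\varepsilon_0+e^{1/\tau}),\qquad\kappa=b/a\in[2,\,2e^{2/\tau}],$$
so that $K\in[a,b/2]$. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $\tau$, $G$, $L$ and the order $k$ introduced below.

### 3.2 SogCLR and its Exact Rate for V1

A batch has $B$ slots, where $2\le B\le n$. Slot $j$ holds an image index $I_j$ and two independent views $\mathbf z_j,\mathbf z_j'$ of that image. For a view $\mathbf z$ in slot $j$, write
$$\bar K_l(\mathbf z)=\tfrac12\big(K(\mathbf w_t;\mathbf z,\mathbf z_l)+K(\mathbf w_t;\mathbf z,\mathbf z_l')\big),\qquad\hat g(\mathbf z)=\frac1{B-1}\sum_{l\ne j}\bar K_l(\mathbf z).$$
Both algorithms in this paper use a gradient estimator of the form
$$\mathbf m_t=-\frac1B\sum_j\nabla s(\mathbf w_t;\mathbf z_j,\mathbf z_j')+\frac\tau{2B}\sum_j\sum_{\mathbf z=\mathbf z_j,\mathbf z_j'}p(\mathbf z)\,\mathbf d(\mathbf z),\tag{3}$$
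where $p(\mathbf z)$ estimates $1/g(\mathbf w_t;\mathbf z)$ and $\mathbf d(\mathbf z)$ estimates $\nabla g(\mathbf w_t;\mathbf z)$. If image $i$ occupies exactly one slot $j$, its scalar is updated by
$$u_{i,t+1}=(1-\gamma)u_{i,t}+\gamma y_i,\qquad y_i=\tfrac12\big(\hat g(\mathbf z_j)+\hat g(\mathbf z_j')\big).\tag{4}$$
All other scalars are unchanged. Throughout, $\beta,\gamma\in(0,1]$, $\mathbf v_0=0$, and $\mathbf u_1\in[a,b]^n$ is arbitrary.

> **Algorithm 1: SogCLR, as analyzed in [1].** For $t=1,\dots,T$:
> 1. Draw the $B$ images uniformly without replacement.
> 2. Compute (3) with $p(\mathbf z)=1/u_{I_j,t}$ and $\mathbf d(\mathbf z)=\nabla\hat g(\mathbf z)$, then apply (4).
> 3. Set $\mathbf v_t=(1-\beta)\mathbf v_{t-1}+\beta\mathbf m_t$ and $\mathbf w_{t+1}=\mathbf w_t-\eta\mathbf v_t$.
>
> Output $\mathbf w_{t'}$, with $t'$ uniform on $\{1,\dots,T\}$.

The analysis in [1] bounds the bias of $\mathbf m_t$ by the size of the tracking errors $u_i-g_i$. To first order, however, these errors enter the bias only through one weighted average over all images. That average obeys its own contracting recursion, whose stationary variance is only $O(\gamma/n)$. The individual errors matter only at second order.

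**Theorem 1.** *Under Assumptions 1 and 2, if $\eta\le c\min\{\beta,\gamma B/n\}$, then SogCLR satisfies*
$$\mathbb E\|\nabla F(\mathbf w_{t'})\|^2\le C\Big(\frac1{\eta T}+\frac\beta B+\frac\gamma n+\frac{\gamma^2}{B^2}+\epsilon^3\Big).$$
*With $\beta=\min\{1,\sqrt{B/T}\}$, $\gamma=\min\{1,(nB/T)^{1/3},n/\sqrt{BT}\}$ and the largest admissible $\eta$, the right side is at most $C\mathcal R$, where*
$$\mathcal R=\frac1{\sqrt{BT}}+\Big(\frac n{B^2T}\Big)^{2/3}+\frac n{BT}+\epsilon^3.$$

**Remark:** The second term of $\mathcal R$ is the second term of (1) raised to the power $4/3$. The third is that same term multiplied by $\sqrt{n/T}$.

No further improvement is possible in this range of step sizes.

**Theorem 2.** *For every $\tau$ there are $G,L,c,c'>0$ with the following property. Let $n$ be even, $2\le B\le n/2$, $T\ge1$, $\epsilon\in[0,2]$ and $0<\eta\le\min\{\beta,\gamma B/n\}$. There is an instance satisfying Assumptions 1 and 2 on which SogCLR, for every $\mathbf u_1\in[a,b]^n$, has*
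$$\mathbb E\|\nabla F(\mathbf w_{t'})\|^2\ge c\min\Big\{1,\ \frac1{\eta T}+\frac\eta B+\frac{\gamma^2}{B^2}+\epsilon^3\Big\}\ge c'\min\{1,\mathcal R\}.$$

### 3.3 SogCLR-$k$ and its Convergence for V1

To get past Theorem 2, we treat $1/u_i$ as an initial guess for $1/g(\mathbf w_t;\mathbf z)$ and refine it within the batch. Fix an even $k$ with $2\le k<B$, and put
$$N=\lfloor(B-k)/2\rfloor,\qquad R=k-1+N,\qquad\Lambda=(1-1/\kappa)^N.$$
Images are now drawn with replacement, and slot numbers are read modulo $B$. For a view $\mathbf z$ in slot $j$ and $1\le l\le B-1$, define
$$X_l=a+\frac n{n-1}\mathbf 1[I_{j+l}\ne I_j]\,\big(\bar K_{j+l}(\mathbf z)-a\big).$$
Given slot $j$, these variables are independent, lie in $[a,b]$, and have mean $g(\mathbf w_t;\mathbf z)$. Starting from $p_0=1/u_{I_j,t}$, compute
$$p_l=p_{l-1}+\frac{1-X_l\,p_{l-1}}{\nu_l},\qquad\nu_l=\begin{cases}u_{I_j,t},&1\le l<k,\\ b,&k\le l\le R.\end{cases}\tag{5}$$
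Each step multiplies the relative bias by $1-g/\nu_l$. The first $k-1$ steps make the bias of order $k$ in the tracking error, and the remaining steps shrink it geometrically. The stored scalars can therefore be much less accurate, which allows the model to move faster.

> **Algorithm 2: SogCLR-$k$.** For $t=1,\dots,T$:
> 1. Draw the $B$ images uniformly with replacement.
> 2. Compute (3) with $p(\mathbf z)=p_R$ and $\mathbf d(\mathbf z)=\frac1{B-1-R}\sum_{l=R+1}^{B-1}\nabla X_l$, then apply (4).
> 3. Set $\mathbf v_t=(1-\beta)\mathbf v_{t-1}+\beta\mathbf m_t$ and $\mathbf w_{t+1}=\mathbf w_t-\eta\mathbf v_t/\|\mathbf v_t\|$, with no move if $\mathbf v_t=0$.
>
> Let $J=\{t:T/2<t\le T\}$. Output $\mathbf w_{t'}$, with $t'$ uniform among the $\lceil|J|/2\rceil$ indices in $J$ that have the smallest $\|\mathbf v_t\|$.

As in SogCLR, an iteration costs one forward and one backward pass on $2B$ views, plus $O(B^2)$ similarities. The output can be recovered by recording the norms $\|\mathbf v_t\|$ and replaying the run.

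**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Let $\delta\in(0,1]$ and*
$$T\ge\max\Big\{\frac1{B\delta^4},\ \frac1{\delta^2},\ \frac{\Lambda^{3/k}\,n}{B\,\delta^{1+3/k}}\Big\}.$$
*Set $\beta=\min\{1,\sqrt{B/T}\}$, $\eta=1/(\delta T)$ and $\gamma=\min\{1,(\delta/\Lambda)^{2/k},n(\delta/\Lambda)^2\}$. Then SogCLR-$k$ satisfies*
$$\mathbb E\|\nabla F(\mathbf w_{t'})\|^2\le C\big(\delta^2+\Lambda^2\epsilon^4\big),\qquad\text{where}\quad\Lambda^2\le C\exp\big(-\tfrac12Be^{-2/\tau}\big).$$
*If $\Lambda\le\delta$, the third requirement on $T$ can be dropped.*

**Remark:** In the form of (1), the bound reads
$$O\Big(\frac1{\sqrt{BT}}+\frac1T+\Lambda^{\frac6{k+3}}\Big(\frac n{BT}\Big)^{\frac{2k}{k+3}}+\Lambda^2\epsilon^4\Big).$$
The exponent of $n/T$ is $1/2$ in (1). Here it is $4/5$ already for $B=3$, and it tends to $2$ as $k$ grows. These exponents and the power $\epsilon^4$ need only $B>k$, whereas $\Lambda$ becomes small only when $B$ exceeds $\kappa$. If $B\ge k+1+2\kappa\ln(1/\delta)$, then $\Lambda\le\delta$, and neither $n$ nor Assumption 2 affects the bound.

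**Remark:** The proof of Theorem 3 uses Assumption 2 only at the iterates. If $t'$ is simply uniform on $J$, the same proof bounds $(\mathbb E\|\nabla F(\mathbf w_{t'})\|)^2$, and no replay is needed.

### 3.4 Optimality of the Error Floor

A *reweighting estimator* has the form
$$\hat{\mathbf m}=\sum_{\mathbf z,\mathbf z'}\omega_{\mathbf z,\mathbf z'}\nabla s(\mathbf w;\mathbf z,\mathbf z'),\qquad\sum_{\mathbf z,\mathbf z'}|\omega_{\mathbf z,\mathbf z'}|\le W.$$
The sum runs over pairs of views in a batch drawn with or without replacement. The weight $\omega_{\mathbf z,\mathbf z'}$ may depend on all image indices and embeddings in the batch. It may also depend on the exact values $g_i(\mathbf w)$ of the two images that produced $\mathbf z$ and $\mathbf z'$. The SimCLR gradient has this form with $W\le C$. So do the estimators of Algorithms 1 and 2 under perfect tracking, $u_i=g_i(\mathbf w)$.

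**Theorem 4.** *Let $\tau\le1/2$, $\varepsilon_0\le e^{-1/\tau}$, $\epsilon\in(0,1]$, $B\ge2$ and $W\ge1$, and let $n$ be sufficiently large. For every reweighting estimator there are a point $\mathbf w$ and an instance satisfying Assumptions 1 and 2, with $G$ and $L$ depending only on $\tau$, such that*
$$\|\mathbb E\hat{\mathbf m}-\nabla F(\mathbf w)\|^2\ge\frac c{W^2}\,\epsilon^4\exp\big(-258\,Be^{-2/\tau}\big).$$

**Remark:** The squared bias of SogCLR-$k$ under perfect tracking is at most $C\Lambda^2\epsilon^4$, by (11) below. Hence the best squared bias with bounded weights is $\epsilon^4\exp(-\Theta(Be^{-2/\tau}))$. This is a statement about estimators, and it does not cover algorithms that store more information.

### 3.5 SogCLR and its Convergence for V2

Let $\sigma^2$ be the supremum, over $\mathbf w$ and $i$, of the variance of $y_i$ in (4) given that $u_i$ is updated. We always have $\sigma^2\le b^2$.

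**Theorem 5.** *Under Assumption 1, if $\eta\le c\min\{\beta,\gamma B/n\}$, then SogCLR satisfies*
$$\mathbb E\|\nabla F_{v2}(\mathbf w_{t'})\|^2\le C\Big(\frac1{\eta T}+\frac\beta B+\frac\gamma n+\gamma^2\sigma^4\Big).$$

**Remark:** The V2 analysis of [1] works with $\sigma^2=O(1/B)$. In that case Theorem 5 gives the rate $\mathcal R$ without its last term.

## 4 Extensions

The proofs of Theorems 1, 3 and 5 use only three properties of $K$: it takes values in $[a,b/2]$, it satisfies the bounds in Assumption 1, and inequality (6) below holds. The last is trivial, with $\epsilon=0$, when each item has a single view. This gives two further results.

**Two-way contrastive objective.** Let $s_{ij}$ be the similarity between image $i$ and text $j$. The normalizer $\frac1n\sum_je^{s_{ij}/\tau}$ is the average over $j\ne i$ of the kernel $\frac1ne^{s_{ii}/\tau}+\frac{n-1}ne^{s_{ij}/\tau}$, and the text normalizers are analogous. Keep one vector $\mathbf u$ per direction, and suppose both kernels satisfy Assumption 1. Applying Lemmas 2 and 4 to each direction and adding the bounds gives Theorems 1 and 3 with no floor.

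**One scalar per view.** Treat the $n'=n|\mathcal P|$ views as the items, as EMC² does, with the kernel
$$a+\frac{n'-1}{n'-|\mathcal P|}\,\mathbf 1[\mathbf z,\mathbf z'\text{ come from different images}]\,\big(K(\mathbf w;\mathbf z,\mathbf z')-a\big).$$
Its average over the other items is $g(\mathbf w;\mathbf z)$, and it lies in the required range once $b$ is doubled. Each slot draws a second view for the positive term. Theorem 3 then holds for V1 with no floor and with $n'$ in place of $n$.

## 5 Conclusion

We determined the worst-case rate of SogCLR in its standard range of step sizes. We also showed that correcting its weights within the batch lowers the $n$-dependent complexity to nearly $n/\delta$ and gives the best floor available to reweighting estimators. Two questions remain open: whether SogCLR can benefit from step sizes above $\gamma B/n$, and whether $n/\delta$ is necessary with a constant batch size and one scalar per image.

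## References

[1] Z. Yuan, Y. Wu, Z.-H. Qiu, X. Du, L. Zhang, D. Zhou, T. Yang. Provable stochastic optimization for global contrastive learning: Small batch does not harm performance. ICML 2022; arXiv:2202.12387.

[2] T. Chen, S. Kornblith, M. Norouzi, G. Hinton. A simple framework for contrastive learning of visual representations. ICML 2020.

[3] B. Wang, T. Yang. Finite-sum coupled compositional stochastic optimization: Theory and applications. ICML 2022.

[4] W. Jiang, G. Li, Y. Wang, L. Zhang, T. Yang. Multi-block-single-probe variance reduced estimator for coupled compositional optimization. NeurIPS 2022.

[5] W. Jiang, S. Yang, Y. Wang, L. Zhang, Z. Li. Solving finite-sum coupled compositional optimization via multi-block-single-probe estimator. arXiv:2609.15723.

[6] C.-Y. Yau, H.-T. Wai, P. Raman, S. Sarkar, M. Hong. EMC²: Efficient MCMC negative sampling for contrastive learning with global convergence. arXiv:2404.10575.

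[7] X. Wei, C.-J. Lin, T. Yang. NeuCLIP: Efficient large-scale CLIP training with neural normalizer optimization. arXiv:2511.08417.

[8] X. Wei, L. Zhou, B. Wang, C.-J. Lin, T. Yang. A geometry-aware efficient algorithm for compositional entropic risk minimization. arXiv:2602.02877.

[9] Y. Hu, X. Chen, N. He. On the bias-variance-cost tradeoff of stochastic optimization. NeurIPS 2021.

[10] Y. Hu, J. Wang, X. Chen, N. He. Multi-level Monte-Carlo gradient methods for stochastic optimization with biased oracles. arXiv:2408.11084.

[11] L. He, S. P. Kasiviswanathan. Debiasing conditional stochastic optimization. arXiv:2304.10613.

[12] L.-C. Lin, Y. Liu, C.-J. Lin. Sampled estimators for softmax must be biased. NeurIPS 2025.

[13] A. Dieuleveut, A. Durmus, F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. Annals of Statistics, 2020.

[14] N. Agarwal, B. Bullins, E. Hazan. Second-order stochastic optimization for machine learning in linear time. JMLR, 2017.

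[15] A.-M. Lyne, M. Girolami, Y. Atchadé, H. Strathmann, D. Simpson. On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods. Statistical Science, 2015.

[16] A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML 2020.

[17] L. Paninski. Estimation of entropy and mutual information. Neural Computation, 2003.

[18] A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. FOCS 2013.

## A Notations and Lemmas for the Proofs

We write $\mathbb E_t$ for expectation given the history before batch $t$, and $\langle x_t\rangle=\frac1T\sum_{t=1}^T\mathbb Ex_t$. The variance of a random vector $H$ is $\mathbb E\|H-\mathbb EH\|^2$.

By Assumption 1, each $g(\cdot\,;\mathbf z)$ is $G$-Lipschitz. Hence $F$ and $F_{v2}$ are bounded by $C$, have gradients bounded by $C$, and are $C$-smooth. Since $e^{x/\tau}$ is Lipschitz on $[-1,1]$, Assumption 2 and Jensen's inequality give
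$$\mathbb E_{\mathcal A}\big(g(\mathbf w;\mathcal A(\mathbf x_i))-g_i(\mathbf w)\big)^2\le C\epsilon^2.\tag{6}$$

Let $\pi$ be the probability that a given $u_i$ is updated, and put $\lambda=\gamma\pi$. In Algorithm 1, $\pi=B/n$. In Algorithm 2, $\pi=\frac Bn(1-\frac1n)^{B-1}\in[\frac B{3n},\frac Bn]$.

Given that $u_i$ is updated, the other slots are a uniform sample of the other images, so $y_i$ has mean $g_i(\mathbf w_t)$. Sampling without replacement does not increase the variance of a sample mean. Together with (6), this gives for both algorithms
$$\sigma^2\le C(1/B+\epsilon^2).\tag{7}$$

**Lemma 1.** *Let $H$ be a vector-valued function of $B$ slots that changes by at most $h$ when one slot is replaced. Under either sampling scheme, $H$ has variance at most $4Bh^2$.*

*Proof.* Reveal the slots in order. Fix the first $j-1$ slots and consider two values of slot $j$, with images $i$ and $i'$. We couple the later slots. With replacement, or if $i=i'$, use the same later slots in both batches. Otherwise, if $i'$ appears later in the first batch, put $i$ with fresh views in that slot of the second. The two batches differ in at most two slots. So each of the $B$ orthogonal martingale increments of $H$ has norm at most $2h$. ∎

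**Lemma 2.** *In both algorithms, $\mathbb E_t\|\mathbf m_t-\mathbb E_t\mathbf m_t\|^2\le C/B$ and $\mathbb E_t\|\mathbf m_t\|^2\le C$.*

*Proof.* In Algorithm 1, $p(\mathbf z)\le1/a$ depends only on the slot of $\mathbf z$. In Algorithm 2, write (5) as $p_l=(1-X_l/\nu_l)p_{l-1}+1/\nu_l$. The multiplier has absolute value at most $\kappa$ for $l<k$, and at most $\rho=1-1/\kappa\ge\frac12$ for $l\ge k$. Therefore $|p_l|\le C$ for all $l$, and changing one $X_l$ with $l\le R$ changes $p_R$ by at most $C\rho^{R-l}$.

The first sum in (3) has variance at most $G^2/B$. Split the second sum as
$$\frac\tau{2B}\sum p(\mathbf z)\big(\mathbf d(\mathbf z)-\nabla g(\mathbf w_t;\mathbf z)\big)+\frac\tau{2B}\sum p(\mathbf z)\nabla g(\mathbf w_t;\mathbf z).$$
Given its own slot, $\mathbf d(\mathbf z)$ is an unbiased sample mean over at least $cB$ slots. For Algorithm 2 this holds because $B-1-R\ge(B-k)/2\ge B/(2k+2)$. So the first part has second moment at most $C/B$.

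The second part is bounded. Replacing one slot changes its own two summands by at most $C$. In Algorithm 2 it also changes, for each $l\le R$, the variable $X_l$ of the two views located $l$ slots earlier. The total change is at most $\frac CB(1+\sum_{l\le R}\rho^{R-l})\le C/B$. Lemma 1 gives variance at most $C/B$. The same decomposition bounds $\mathbb E_t\|\mathbf m_t\|^2$. ∎

**Lemma 3.** *Let $\Phi\in\{F,F_{v2}\}$ and $\mathbf w_0=\mathbf w_1$. Put $\Delta_t=\mathbf v_t-\nabla\Phi(\mathbf w_t)$ and $\mathbf r_t=\mathbb E_t\mathbf m_t-\nabla\Phi(\mathbf w_t)$. In both algorithms, $\mathbb E\|\Delta_t\|^2\le C$ and*
$$\mathbb E_t\|\Delta_t\|^2\le(1-\beta)\|\Delta_{t-1}\|^2+\frac C\beta\|\mathbf w_t-\mathbf w_{t-1}\|^2+2\beta\|\mathbf r_t\|^2+\frac{C\beta^2}B.$$

*Proof.* The first claim follows from Lemma 2, since $\mathbf v_t$ is a convex combination of $0,\mathbf m_1,\dots,\mathbf m_t$. For the second, write
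$$\Delta_t=(1-\beta)\Delta_{t-1}+\beta\Big[\frac{1-\beta}\beta\big(\nabla\Phi(\mathbf w_{t-1})-\nabla\Phi(\mathbf w_t)\big)+\mathbf r_t\Big]+\beta(\mathbf m_t-\mathbb E_t\mathbf m_t).$$
The last term has conditional mean zero and is bounded by Lemma 2. Apply convexity of the squared norm to the other two. ∎

The next lemma is the main step. With $\xi_i=u_i-g_i(\mathbf w)$ and $k\ge2$ even, define
$$Z(\mathbf w,\mathbf u)=\frac1n\sum_i\xi_i\frac{\nabla g_i(\mathbf w)}{g_i(\mathbf w)^2},\qquad S_k(\mathbf w,\mathbf u)=\frac1n\sum_i\xi_i^k.$$
For $\mathbf u\in[a,b]^n$, both are bounded by $C$ and $C$-Lipschitz in $\mathbf w$. They are also $(C/n)$-Lipschitz in $\mathbf u$ for the $\ell_1$ norm. The update (4) keeps $\mathbf u_t$ in $[a,b]^n$.

**Lemma 4.** *In both algorithms, for $Y\in\{Z,S_k\}$,*
$$\mathbb E_t\|Y(\mathbf w_t,\mathbf u_{t+1})\|^2\le\Big(1-\frac\lambda2\Big)\|Y(\mathbf w_t,\mathbf u_t)\|^2+C\lambda\Big(\frac\gamma n+\gamma^k\sigma^4\Big).$$

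*Proof.* Write $Y=Y(\mathbf w_t,\mathbf u_t)$ and $Y^+=Y(\mathbf w_t,\mathbf u_{t+1})$. We bound the variance and the mean of $Y^+$ separately.

*Variance.* Replace one slot. The coordinates of $\mathbf u_{t+1}$ for the removed and inserted images change by at most $2\gamma b$ each. At most $B-1$ other coordinates change, each by at most $\gamma b/(B-1)$. So $Y^+$ changes by at most $C\gamma/n$. By Lemma 1, its variance is at most $CB\gamma^2/n^2\le C\lambda\gamma/n$.

*Mean of $Z^+$.* Since $y_i$ is unbiased, $\mathbb E_tZ^+=(1-\lambda)Z$.

*Mean of $S_k^+$.* Condition on $u_i$ being updated. Its new error is $(1-\gamma)\xi_i+\gamma\zeta$, where $\mathbb E\zeta=0$, $\mathbb E\zeta^2\le\sigma^2$ and $|\zeta|\le b$. Taylor's formula gives $(x+h)^k\le x^k+kx^{k-1}h+C(x^{k-2}h^2+h^k)$. Hence
$$\begin{aligned}\mathbb E\big((1-\gamma)\xi_i+\gamma\zeta\big)^k&\le(1-\gamma)\xi_i^k+C\gamma^2\sigma^2\xi_i^{k-2}+C\gamma^k\sigma^2\\&\le(1-\gamma/2)\xi_i^k+C\gamma^{1+k/2}\sigma^2.\end{aligned}$$
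The last step uses $\sigma\le b$ and Young's inequality, in the form $C\gamma\sigma^2\xi_i^{k-2}\le\frac12\xi_i^k+C'(\gamma\sigma^2)^{k/2}$. Averaging over $i$ and the update events gives
$$\mathbb E_tS_k^+\le(1-\lambda/2)S_k+C\lambda\gamma^{k/2}\sigma^2.$$
By convexity of the square, $(\mathbb E_tS_k^+)^2\le(1-\lambda/2)S_k^2+C\lambda\gamma^k\sigma^4$. Adding the variance completes the proof. ∎

## B Proofs of Theorems 1 and 5

**Proof of Theorem 5.** Take $\Phi=F_{v2}$ and $k=2$. Then
$$\mathbf r_t=\frac\tau n\sum_i\Big(\frac1{u_{i,t}}-\frac1{g_i(\mathbf w_t)}\Big)\nabla g_i(\mathbf w_t),\qquad\frac1{u_i}-\frac1{g_i}=-\frac{\xi_i}{g_i^2}+\frac{\xi_i^2}{g_i^2u_i}.\tag{8}$$
Thus $\|\mathbf r_t\|^2\le CV_t$, where $V_t=\|Z(\mathbf w_t,\mathbf u_t)\|^2+S_2(\mathbf w_t,\mathbf u_t)^2$.

Moving from $\mathbf w_t$ to $\mathbf w_{t+1}$ changes $(Z,S_2)$ by at most $C\eta\|\mathbf v_t\|$. Lemma 4 and the inequality $\|x+h\|^2\le(1+\frac\lambda4)\|x\|^2+\frac5\lambda\|h\|^2$ give
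$$\mathbb EV_{t+1}\le\Big(1-\frac\lambda4\Big)\mathbb EV_t+C\lambda\Big(\frac\gamma n+\gamma^2\sigma^4\Big)+\frac{C\eta^2}\lambda\mathbb E\|\mathbf v_t\|^2.$$
Summing over $t$, we obtain
$$\langle V_t\rangle\le C\Big(\frac1{\lambda T}+\frac\gamma n+\gamma^2\sigma^4+\frac{\eta^2}{\lambda^2}\langle\|\mathbf v_t\|^2\rangle\Big).$$
Now sum Lemma 3, insert this bound, and use $\eta\le\min\{\beta,\lambda\}$:
$$\langle\|\Delta_t\|^2\rangle\le C\Big(\frac1{\eta T}+\frac\beta B+\frac\gamma n+\gamma^2\sigma^4\Big)+C\Big(\frac{\eta^2}{\beta^2}+\frac{\eta^2}{\lambda^2}\Big)\langle\|\mathbf v_t\|^2\rangle.$$
If the constant in the step-size condition is small enough, the coefficient of $\langle\|\mathbf v_t\|^2\rangle$ is at most $1/2$, and smoothness gives
$$\Phi(\mathbf w_{t+1})\le\Phi(\mathbf w_t)-\frac\eta2\|\nabla\Phi(\mathbf w_t)\|^2-\frac\eta4\|\mathbf v_t\|^2+\frac\eta2\|\Delta_t\|^2.$$
Therefore
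$$\langle\|\nabla\Phi(\mathbf w_t)\|^2\rangle+\tfrac12\langle\|\mathbf v_t\|^2\rangle\le\frac C{\eta T}+\langle\|\Delta_t\|^2\rangle.$$
Substituting the bound on $\langle\|\Delta_t\|^2\rangle$ cancels the terms in $\mathbf v_t$ and proves the theorem. ∎

To pass from V2 to V1, we use a Landau–Kolmogorov type interpolation.

**Lemma 5.** *For all $\mathbf w$, $\|\nabla F(\mathbf w)-\nabla F_{v2}(\mathbf w)\|\le C\epsilon^{3/2}$.*

*Proof.* If $\epsilon=0$, then $F=F_{v2}$. Otherwise fix $i$, let $\mathbf z$ be a random view of $\mathbf x_i$, and put $D(\mathbf w)=g(\mathbf w;\mathbf z)-g_i(\mathbf w)$. This function is $2L$-smooth. So for a unit vector $\mathbf e$,
$$|\mathbf e^\top\nabla D(\mathbf w)|\le\epsilon^{-1/2}\,|D(\mathbf w+\sqrt\epsilon\,\mathbf e)-D(\mathbf w)|+L\sqrt\epsilon.$$
Applying (6) at both points gives $\mathbb E(\mathbf e^\top\nabla D)^2\le C\epsilon$.

Write $g=g(\mathbf w;\mathbf z)$. Since $\frac1g-\frac1{g_i}=-\frac D{g_i^2}+\frac{D^2}{g_i^2g}$ and $\mathbb ED=0$,
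$$\mathbb E\frac{\nabla g}g-\frac{\nabla g_i}{g_i}=-\frac{\mathbb E[D\nabla D]}{g_i^2}+\mathbb E\frac{D^2\nabla g}{g_i^2g}.$$
By Cauchy–Schwarz and (6), the inner product of the right side with $\mathbf e$ is at most $C(\epsilon^{3/2}+\epsilon^2)\le C\epsilon^{3/2}$. Average over $i$. ∎

**Proof of Theorem 1.** Lemma 5 gives $\|\nabla F\|^2\le2\|\nabla F_{v2}\|^2+C\epsilon^3$, and (7) gives $\gamma^2\sigma^4\le C(\gamma^2/B^2+\epsilon^3)$. The first bound now follows from Theorem 5.

For the stated tuning, both $\beta/B$ and $\gamma/n$ are at most $1/\sqrt{BT}$, and $\gamma^2/B^2\le(n/(B^2T))^{2/3}$. Finally,
$$\frac1{\eta T}\le C\Big(\frac1{\beta T}+\frac n{\gamma BT}\Big)\le C\Big(\frac1T+\frac1{\sqrt{BT}}+\frac n{BT}+\Big(\frac n{B^2T}\Big)^{2/3}\Big),$$
and $1/T\le n/(BT)$. ∎

## C Proof of Theorem 2

The second inequality of the theorem follows from
$$\frac1{\eta T}+\frac\eta B\ge\frac2{\sqrt{BT}},\qquad\frac1{\eta T}\ge\frac n{\gamma BT}\ge\frac n{BT},\qquad\Big(\frac n{\gamma BT}\Big)^{2/3}\Big(\frac{\gamma^2}{B^2}\Big)^{1/3}=\Big(\frac n{B^2T}\Big)^{2/3}.$$
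For the first inequality we build one instance per term. Assumption 2 weakens as $\epsilon$ grows, so at the cost of a constant we may assume that $\epsilon$ is below a small constant depending on $\tau$. Note that $\lambda=\gamma B/n\ge\eta$.

**The template.** Take $d=1$ and $w_1=0$. Image $i$ has two views $(i,\pm)$, with embeddings
$$E(i,\pm)=\big(\mathbf h_{i,\pm}(w),\ \sqrt{q_i(w)}\,\mathbf e_i\big)\in\mathbb R^2\times\mathbb R^n.$$
Here $\mathbf e_i$ is a standard basis vector, $\|\mathbf h_{i,\pm}\|^2\le\frac12$ and $\frac18\le q_i<\frac12$. The function $q_i$ affects only positive pairs. We write $\mathcal E=\langle F'(w_t)^2\rangle$ for the error.

In Instances 2–4 the formulas are given for $|w|\le1$. They are extended by composing with a fixed smooth function that equals $w$ on $[-1,1]$, is bounded by $1.1$, and has bounded derivatives. In all four instances the similarities have first and second derivatives bounded in terms of $\tau$, so Assumption 1 holds. In Instances 1–3 the two views of an image have the same embedding, so Assumption 2 holds.

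(For embeddings of norm exactly one, replicate each augmentation many times and pad each view with its own coordinate. This changes only positive pairs with identical augmentations. For fixed $T$, the error then converges to the one computed below.)

**Confinement.** Let $\varrho\le1$. Suppose that $m_t=w_t/8+f_t$ with $|f_t|\le\varrho/8$ whenever $|w_t|\le\varrho$. With $w_0=0$, the iteration becomes
$$w_{t+1}=(2-\beta-\eta\beta/8)w_t-(1-\beta)w_{t-1}-\eta\beta f_t.$$
Its characteristic polynomial has discriminant at least $\beta^2-\eta\beta/2>0$. The roots $x_1,x_2$ have sum in $(0,2)$, have nonnegative product, and satisfy $(1-x_1)(1-x_2)=\eta\beta/8$. So they lie in $[0,1)$, and
$$w_{t+1}=-8\sum_{j=0}^{t-1}\mu_jf_{t-j},\tag{9}$$
where $\mu$ is the law of the sum of two independent geometric variables with ratios $x_1$ and $x_2$. The mean of $\mu$ is at most $\frac1{1-x_1}+\frac1{1-x_2}=\frac8\eta+1\le\frac9\eta$.

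By induction, (9) gives $|w_t|\le\varrho$ for all $t$, and hence $|v_t|\le1/4$. Since
$$\sum_{t\le T}m_t=-\frac{w_{T+1}}\eta+\frac{1-\beta}\beta v_T,$$
we have $|\langle m_t\rangle|\le2/(\eta T)$. Jensen's inequality then yields
$$\sqrt{\mathcal E}\ge\langle m_t-F'(w_t)\rangle-\frac2{\eta T}.\tag{10}$$

**Instance 1: the term $1/(\eta T)$.** Let $\mathbf h=0$ and $q_i=\frac14+\frac18\sin(\theta w)$, with $\theta=\min\{1,(\eta T)^{-1/2}\}$. Then $m_t=F'(w_t)=-\frac\theta8\cos(\theta w_t)$. So $|\theta w_t|\le\eta T\theta^2/8\le1/8$ for $t\le T$, and $\mathcal E\ge c\min\{1,1/(\eta T)\}$.

**Instance 2: the term $\eta/B$.** Let $\mathbf h=0$ and $q_i=\frac38-\frac{w^2}{16}-\frac{(-1)^iw}8$. Then $F'(w)=w/8$, and confinement holds with $\varrho=1$ and $f_t=\frac1{8B}\sum_j(-1)^{I_j}$. The $f_t$ are independent and centered, with variance $\frac1{64B}\cdot\frac{n-B}{n-1}\ge\frac1{128B}$.

By Markov's inequality, $\mu$ has mass at least $1/2$ on $[0,18/\eta]$. Cauchy–Schwarz then gives $\sum_{j\le18/\eta}\mu_j^2\ge\eta/76$. By (9), $\mathbb Ew_{t+1}^2\ge c\eta/B$ for $t>18/\eta$. So $\mathcal E\ge c\eta/B$ whenever $\eta T\ge40$.

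**Instance 3: the term $\gamma^2/B^2$.** Let $q_i=\frac38-\frac{w^2}{16}$ and $\mathbf h_{i,\pm}=\big((-1)^i/2,\sqrt{1/8+\chi(w)}\big)$, with $\chi(0)=0$. All normalizers equal $\varepsilon_0+(g^0-\varepsilon_0)e^{\chi(w)/\tau}$, where $g^0$ is their value at $0$ and $g^0-\varepsilon_0\ge e^{-1/\tau}$.

Define $\chi$ by requiring $g_i(w)=g^0e^{\theta w}$, for a small constant $\theta>0$. Then $\chi$ and its first two derivatives are $O(\theta)$. So $|f_t|\le C\theta\le1/8$, and confinement holds with $\varrho=1$. Here $F=F_{v2}$ and $g_i'=\theta g_i$, so (8) reads
$$\mathbb E_tm_t-F'(w_t)=\frac{\tau\theta}n\sum_i\Big(\frac{g_i(w_t)}{u_{i,t}}-1\Big).$$

The variable $y_i$ is the mean of $B-1$ draws without replacement from $n-1$ numbers. These numbers take two values at distance at least $c$, each with frequency at least $1/3$. Since $B\le n/2$, the variance of $y_i$ is at least $c/B$. Apply $\ln(1+x)\le x-cx^2$, valid on $(-1,\kappa]$, with $x=\gamma(y_i-u_{i,t})/u_{i,t}$:
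$$\mathbb E_t\ln u_{i,t+1}-\ln u_{i,t}\le\lambda\Big(\frac{g_i(w_t)}{u_{i,t}}-1-\frac{c\gamma}B\Big).$$
Summing over $t$ gives $\langle g_i(w_t)/u_{i,t}-1\rangle\ge c\gamma/B-\ln\kappa/(\lambda T)$. By (10),
$$\sqrt{\mathcal E}\ge\frac{c\gamma}B-\frac C{\eta T}.$$

**Instance 4: the term $\epsilon^3$.** Assume $\epsilon>0$. Let $q_i=\frac38-\frac{w^2}{16}$ and $\mathbf h_{i,\pm}=\big(\frac12(1\pm\psi(w)),0\big)$, where
$$\psi(w)=\epsilon\Big(\frac12+\theta\sin\frac w{\sqrt\epsilon}\Big)$$
and $\theta\le1/4$ is a small constant. Then $\epsilon/4\le\psi\le\epsilon$, which gives Assumption 2. Also $|\psi'|\le\theta\sqrt\epsilon$ and $|\psi''|\le\theta$. Hence $|f_t|\le C\theta\sqrt\epsilon\le\sqrt\epsilon/8$, and confinement holds with $\varrho=\sqrt\epsilon$. For $|w|\le\sqrt\epsilon$ we have $\psi\psi'\ge\theta\epsilon^{3/2}/8$.

The two views have normalizers $\Gamma(\pm\psi)$, where
$$\Gamma(x)=\varepsilon_0+\tfrac12\big(e^{(1+x)^2/(4\tau)}+e^{(1-x^2)/(4\tau)}\big).$$
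So $F_{v2}-F=H(\psi)$, with
$$H(x)=\tau\ln\frac{\Gamma(x)+\Gamma(-x)}2-\frac\tau2\ln\big(\Gamma(x)\Gamma(-x)\big).$$
The function $H$ is smooth and even, and $H''(0)=\tau(\Gamma'(0)/\Gamma(0))^2\ge c$. For small $\epsilon$, therefore,
$$F_{v2}'(w_t)-F'(w_t)=H'(\psi)\psi'\ge c\theta\epsilon^{3/2}.$$

It remains to compare $\mathbb E_tm_t$ with $F_{v2}'(w_t)$. We have $|g_i'|=\frac12|\Gamma'(\psi)-\Gamma'(-\psi)|\,|\psi'|\le C\theta\epsilon^{3/2}$. Every value of $K$ between different images is within $C\epsilon$ of $\Gamma(0)$, so (4) gives
$$\mathbb E|u_{i,t}-g_i(w_t)|\le C\epsilon+b(1-\lambda)^{t-1}.$$
By (8), $|\langle m_t-F_{v2}'(w_t)\rangle|\le C\theta\epsilon^{5/2}+C/(\lambda T)$. For small $\epsilon$, (10) now gives
$$\sqrt{\mathcal E}\ge c\epsilon^{3/2}-\frac C{\eta T}.$$

**Combining the instances.** Let $M=\max\{\eta/B,\gamma^2/B^2,\epsilon^3\}\le1$, and let $c_1\le1/40$ be a small constant. If $1/(\eta T)\ge c_1M$, Instance 1 proves the claim. Otherwise $1/(\eta T)<c_1M\le c_1\sqrt M$, and the instance for the largest term in $M$ has $\mathcal E\ge cM$. ∎

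## D Proof of Theorem 3

The bound on $\Lambda^2$ follows from $2N\ge B-k-1$ and $\kappa\le2e^{2/\tau}$. If $T<8$, then $\delta^2>1/8$ and the claim holds because $\nabla F$ is bounded. So assume $T\ge8$, and take $\Phi=F$.

**Step 1: the bias.** Condition on the history and on the slot containing a view $\mathbf z$ of image $i$. Write $g=g(\mathbf w_t;\mathbf z)$. Since $X_l$ is independent of $p_{l-1}$, (5) gives $1-g\,\mathbb Ep_l=(1-g/\nu_l)(1-g\,\mathbb Ep_{l-1})$. Therefore
$$1-g\,\mathbb Ep(\mathbf z)=\Big(1-\frac g{u_{i,t}}\Big)^k\Big(1-\frac gb\Big)^N.$$
The quantities $p(\mathbf z)$ and $\mathbf d(\mathbf z)$ use disjoint sets of the other slots. They are thus conditionally independent, and $\mathbb E\mathbf d(\mathbf z)=\nabla g$. Since $0\le1-g/b\le1-1/\kappa$, inequality (6) gives
$$\|\mathbf r_t\|\le\frac{C\Lambda}n\sum_i\mathbb E_{\mathcal A}\big(u_{i,t}-g(\mathbf w_t;\mathcal A(\mathbf x_i))\big)^k\le C\Lambda\min\{1,\ S^{(t)}+\epsilon^2\},\tag{11}$$
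where $S^{(t)}=S_k(\mathbf w_t,\mathbf u_t)$.

**Step 2: tracking.** Let $t_0=\lceil T/4\rceil$. We claim that
$$\mathbb E\|\mathbf r_t\|^2\le C(\delta^2+\Lambda^2\epsilon^4)\qquad\text{for }t>t_0.\tag{12}$$
If $\Lambda\le\delta$, this follows at once from (11), without the third requirement on $T$. Otherwise put $\theta=\delta/\Lambda\in[\delta,1)$, so that $\gamma=\min\{\theta^{2/k},n\theta^2\}$.

Each step has length at most $\eta$. By Minkowski's inequality, it changes $S_k^{1/k}$ by at most $G\eta$. For $x,h\ge0$ and $\vartheta\in(0,1)$, convexity gives
$$(x+h)^{2k}\le(1-\vartheta)^{1-2k}x^{2k}+\vartheta^{1-2k}h^{2k}.$$
Choose $\vartheta=c\lambda$ so that $(1-\vartheta)^{1-2k}\le1+\lambda/4$. Combining this with Lemma 4 and $\sigma\le b$, we get
$$\mathbb E(S^{(t+1)})^2\le\Big(1-\frac\lambda4\Big)\mathbb E(S^{(t)})^2+C\lambda\Big(\frac\gamma n+\gamma^k+\Big(\frac\eta\lambda\Big)^{2k}\Big).$$
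Hence, for $t>t_0$,
$$\mathbb E(S^{(t)})^2\le C\Big(e^{-\lambda T/16}+\frac\gamma n+\gamma^k+\Big(\frac\eta\lambda\Big)^{2k}\Big).$$
The two middle terms are at most $\theta^2$. For the last term, $\eta/\lambda\le3n/(\gamma\delta BT)$, and there are two cases.

- If $\gamma=\theta^{2/k}$, the third requirement on $T$ reads $n/(BT)\le\delta\theta^{3/k}$. So $\eta/\lambda\le3\theta^{1/k}$.
- If $\gamma=n\theta^2$, the first requirement gives $\eta/\lambda\le3\delta^3/\theta^2\le3\theta\le3\theta^{1/k}$.

For the first term, $1/T\le\eta$ gives $e^{-\lambda T/16}\le C(\lambda T)^{-2k}\le C(\eta/\lambda)^{2k}$. Thus $\mathbb E(S^{(t)})^2\le C\theta^2$, and (12) follows from (11).

**Step 3: momentum.** The first two requirements on $T$ give
$$\frac1{\beta T}\le\delta^2,\qquad\frac\beta B\le\delta^2,\qquad\eta\le\frac\eta\beta\le\delta.$$
For $t\in J$ we have $t-t_0\ge T/8$. Unrolling Lemma 3 from $t_0$ and using (12), we obtain
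$$\mathbb E\|\Delta_t\|^2\le C\Big(e^{-\beta T/8}+\frac{\eta^2}{\beta^2}+\frac\beta B+\delta^2+\Lambda^2\epsilon^4\Big)\le C(\delta^2+\Lambda^2\epsilon^4).\tag{13}$$

**Step 4: descent.** On every sample path, smoothness gives
$$F(\mathbf w_{t+1})\le F(\mathbf w_t)-\eta\|\mathbf v_t\|+\eta\|\Delta_t\|+C\eta^2.$$
Sum over $J$. Since $F$ is bounded, $1/(\eta T)=\delta$ and $\eta\le\delta$,
$$\frac1{|J|}\sum_{t\in J}\|\mathbf v_t\|\le C\delta+\frac1{|J|}\sum_{t\in J}\|\Delta_t\|.$$
At least half of the indices in $J$ satisfy $\|\mathbf v_t\|\ge\|\mathbf v_{t'}\|$, so $\|\mathbf v_{t'}\|$ is at most twice the left side. Given the path, each index is selected with probability at most $2/|J|$. Therefore
$$\mathbb E\|\nabla F(\mathbf w_{t'})\|^2\le2\mathbb E\|\mathbf v_{t'}\|^2+2\mathbb E\|\Delta_{t'}\|^2\le C\delta^2+\frac C{|J|}\sum_{t\in J}\mathbb E\|\Delta_t\|^2.$$
Inequality (13) completes the proof. ∎

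## E Proof of Theorem 4

**The instances.** Take $d=1$ and embeddings in $\mathbb R^4$. Let $|\mathcal P|=\lceil16/\epsilon^2\rceil$, so that $\alpha=1/|\mathcal P|\in[\epsilon^2/17,\epsilon^2/16]$. Put $\varsigma=\sqrt{1-(1-\tau)^2}$.

There are $n_1=\lfloor e^{-2/\tau}n\rfloor$ *probe* images. Under the first augmentation, the second augmentation, and all remaining augmentations, a probe has the respective embeddings
$$\mathbf h_+=(1-\tau)\mathbf e_1+\varsigma\mathbf e_2,\qquad\mathbf h_-=-(1-\tau)\mathbf e_1+\varsigma\mathbf e_3,\qquad\mathbf h_0=\sin w\,\mathbf e_2+\cos w\,\mathbf e_4.$$
Each remaining *background* image has a sign, and all its views have the embedding $\pm\mathbf e_1$ with that sign. Let $\hat p$ be the fraction of background images with positive sign.

Two views of a probe have different embeddings with probability at most $4\alpha$. Assumption 2 therefore holds, because $16\alpha\le\epsilon^2$. The only similarity that depends on $w$ is $\mathbf h_+^\top\mathbf h_0=\varsigma\sin w$, so Assumption 1 holds too. We work at $w=0$.

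**The true gradient.** Let $\nu=(n_1-1)/(n-1)\le e^{-2/\tau}$. The normalizer of the view $\mathbf h_+$ is $A_0+A_1\hat p$, where
$$A_1=(1-\nu)(e^{1/\tau-1}-e^{1-1/\tau})\ge0.3\,e^{1/\tau},\qquad e^{-1/\tau}\le A_0\le(2+e)e^{-1/\tau}.$$
So $p_*=A_0/A_1$ satisfies $c\le p_*\le16e^{-2/\tau}<1$.

The normalizer of $\mathbf h_-$ is a constant minus $A_1\hat p$, and that of $\mathbf h_0$ does not depend on the signs. Hence *the value $g_i(0)$ of a probe does not depend on the signs*. Differentiating (2) gives
$$F'(0)=\alpha\Big(c_0+\frac{c_1}{\hat p+p_*}\Big),\qquad c_1=\frac{n_1}n\cdot\frac{\nu(1-2\alpha)\varsigma}{A_1}.$$
Here $\alpha c_0$ collects the contributions of the positive pairs and of the anchors $\mathbf h_0$, and it does not depend on the signs. For large $n$ we have $|c_0|\le C$ and $c\le c_1\le C$.

**The mean of the estimator.** Draw the signs independently, each positive with probability $p$. Let $\phi(p)$ be the mean of $\hat m/\alpha$ over the signs and the batch.

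Only pairs of probe views contribute to $\hat m$, and their stored values $g_i(0)$ do not depend on the signs. So, given the sampled indices and augmentations, $\hat m$ depends only on the signs of at most $B$ background images. Also $|\hat m|\le W$, and $\hat m=0$ unless the batch contains $\mathbf h_+$, an event of probability at most $2B\alpha$. Expanding over sign patterns shows that $\phi$ is a polynomial with
$$|\phi(x)|\le2BW\,(|x|+|1-x|)^B\qquad\text{for all }x\in\mathbb C.\tag{14}$$

Let $\alpha D$ be the largest absolute bias over all choices of signs. Averaging over the signs and using $\mathbb E|\hat p-p|\le Cn^{-1/2}$, we get
$$\Big|\phi(p)-c_0-\frac{c_1}{p+p_*}\Big|\le D':=D+Cn^{-1/2}\qquad\text{for }p\in[0,1].$$
The polynomial $Q(x)=c_1-(x+p_*)(\phi(x)-c_0)$ therefore satisfies $|Q|\le2D'$ on $[0,1]$ and $Q(-p_*)=c_1$.

**Three circles.** Substitute $x=(2-\upsilon-1/\upsilon)/4$, and let $M(r)$ be the maximum of $|Q(x)|$ over $|\upsilon|=e^r$. The function $\upsilon\mapsto Q(x)$ is holomorphic away from $0$. Hadamard's three-circles theorem states that $\ln M(r)$ is then convex in $r$.

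On $|\upsilon|=e^r$ we have
$$|x|+|1-x|=\frac{|\upsilon-1|^2+|\upsilon+1|^2}{4|\upsilon|}=\cosh r.$$
Choose $r_0>0$ with $\cosh r_0=1+2p_*$. We bound $M$ at three points.

- The unit circle maps onto $[0,1]$, so $M(0)\le2D'$.
- The point $\upsilon=e^{r_0}$ maps to $-p_*$, so $M(r_0)\ge c_1$.
- Since $\cosh2r_0=1+8p_*+8p_*^2\le e^{8p_*}$, inequality (14) gives $M(2r_0)\le CBWe^{8p_*B}$.

Convexity gives $M(r_0)^2\le M(0)M(2r_0)$. Using $8p_*\le128e^{-2/\tau}$ and $B\le C\exp(Be^{-2/\tau})$, we conclude that
$$D'\ge\frac cW\exp\big(-129\,Be^{-2/\tau}\big).$$
The right side does not depend on $n$. For large $n$, the same bound therefore holds for $D$ with a smaller $c$. Multiplying by $\alpha\ge\epsilon^2/17$ and squaring proves the theorem. ∎
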